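# Selective Attention and the Duration of Error

Claude

*Autonomous unpublished manuscript*

## Abstract

How long can an error caused by inattention last? I study the naive agent of Schwartzstein (2014) under continuous attention. He always notices a variable $x\in X$ and must learn to notice a predictive variable $z\in Z$. Along almost every history, his chance of ignoring $z$ vanishes exponentially. The ex ante probability that he ignores $z$ in period $t$ behaves differently. When all success probabilities lie strictly between 0 and 1, it equals $\exp\{-(C+o(1))t^{\beta}\}$, where $\beta=2/(2+|X||Z|)$ and $C$ is given by a variational formula. I also treat success probabilities of 0 and 1, and characterize when the decay is exponential. Suppose further that outcomes are noisy, that $x$ predicts them only through its association with $z$, and that the prior allows $x$ to be irrelevant. Then the false belief that $x$ matters survives to period $t$ with probability $\exp\{-(C'+o(1))(\log t)^{\beta}\}$. Its duration is almost surely finite but has no finite moment of any positive order. (JEL: C11, D83, D91)

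## 1. Introduction

People who overlook something important often find out in the end. A baker who doubts that humidity affects her bread checks it now and then. A supervisor who ranks employees without regard to their assignments occasionally looks at who was given what. Such glances eventually reveal the truth. But this is of limited comfort unless we know how likely the wait is to be long, and what the wait does to the learner's other beliefs.

Schwartzstein (2014) models such a learner, who attends to a variable $z$ with a probability that increases in his belief that $z$ is predictive. The main result on the speed of learning, his Proposition 5, assumes that the always-noticed variable $x$ is important or is believed with certainty to be so. It shows that the conditional probability of inattention almost surely vanishes at exponential rate $d$, the explanatory power of $z$. This rate does not involve the prior, the cost of attention or the number of values of $z$. It describes each history after the agent has begun to pay attention.

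This paper determines how long it takes him to get there. The key observation is that an unrepresentative run of data both lowers the agent's belief in $z$ and postpones the data that would correct him. A short run can therefore waste a long time.

Section 2 recalls the model. All results assume a naive agent, a predictive $z$, an $x$ that is predictive when $z$ is ignored, and a regularity condition on attention that includes Schwartzstein's continuous attention assumptions.

Section 3 gives the main result. Unless the outcome is a deterministic function of $(x,z)$ that varies with $z$ at every $x$, the probability of inattention in period $t$ is $\exp\{-(C+o(1))t^\beta\}$ with $\beta<1$. I identify both $\beta$ and $C$, and no condition on whether $x$ is important given $z$ is needed. Under continuous attention with two binary predictors and noisy outcomes, $\beta=1/3$ whatever the value of $d$.

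Section 4 turns to stereotypes, where $x$ is irrelevant given $z$ and the prior allows for this. Proposition 5 excludes this case. The time needed to stop believing in $x$ turns out to be exponential in the number of inattentive periods. With noisy outcomes, it has no finite moment of positive order. For a skeptical agent it is also long on typical histories: under continuous attention, its logarithm is of the order of the reciprocal of his prior on $z$.

Section 5 discusses earlier work and Section 6 concludes. Appendix A contains the proofs and Appendix B the lemmas they use.

## 2. Model

The model is that of Schwartzstein (2014), with a wider class of attention rules.

### 2.1. Setup

In each period $t=1,2,\dots$, a *cell* $c=(x,z)$ is drawn independently from a full-support distribution $g$ on the finite set $X\times Z$. The outcome $y\in\{0,1\}$ equals 1 with probability $\theta_c=\theta_0(x,z)$. Let $p_x=\sum_z\theta_0(x,z)g(z|x)$, and write $p_c=p_x$ when $c=(x,z)$. Throughout, $P$ and $E$ refer to the true process.

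**Assumption 1.** $\theta_0(x,z)\ne\theta_0(x,z')$ for some $x,z,z'$.

**Assumption 2.** $p_x\neq p_{x'}$ for some $x,x'$.

Let $d$ be the mutual information between $y$ and $z$ given $x$, and let $I$ be the mutual information between $y$ and $x$. The assumptions say that $d>0$ and $I>0$. Call $x$ *unimportant* if $\theta_0(x,z)=\theta_0(z)$ for all $(x,z)$.

*Prior.* The agent considers four models, in which the success probability depends on both variables, on $x$ alone, on $z$ alone, or on neither. His prior includes $x$ with probability $\pi_X\in(0,1]$ and, independently, includes $z$ with probability $\pi_Z\in(0,1)$. Within each model, the free success probabilities are independent with a density $\psi$ that is continuous and strictly positive on $[0,1]$. Write $\rho=\pi_Z/(1-\pi_Z)$.

### 2.2. Standard Bayesian

An agent who records everything provides the benchmark. Here and below, $K$ is a large constant that may change from line to line.

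**Observation 1.** *A standard Bayesian's expected period-$t$ posterior that $z$ is unimportant is at most $Ke^{-t/K}$. If $x$ is unimportant and $\pi_X<1$, the probability that his posterior that $x$ is important exceeds $1/2$ in any period from $t$ on is at most $Kt^{-1/K}$.*

### 2.3. Selective Attention

The selectively attentive agent always records $x$ and $y$. He records $z$ when $e_t=1$, and records the symbol $\varnothing$ in its place when $e_t=0$. Let $\hat\pi^t_X$ and $\hat\pi^t_Z$ be his posteriors, at the start of period $t$, that $x$ and $z$ are important. He attends when $\hat\pi_Z^t$ exceeds an independent cost with distribution function $F$ on $[0,1]$. Thus $e_t=1$ with conditional probability $F(\hat\pi_Z^t)$.

**Assumption 3.** The agent is naive. He applies Bayes' rule as though $\varnothing$ were one more value of $z$, with its own parameters in the models that include $z$.

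**Assumption 4.** $F$ is continuous, $F(v)\sim\lambda v^\alpha$ as $v\downarrow0$ for some $\lambda,\alpha>0$, and $(1-F(v))/(1-v)$ is bounded above and away from zero on $[0,1)$.

Assumptions 1–4 are maintained throughout.

**Definition 1.** $U$ is the total number of periods with $e_t=0$, and $\tau$ is the last such period (0 if there is none). $\sigma$ is the last period with $\hat\pi_X^t>1/2$ (1 if there is none).

### 2.4. Discussion of Assumptions

Schwartzstein's continuous attention assumptions require a continuous and strictly positive density $f$. They imply Assumption 4 with $\alpha=1$ and $\lambda=f(0)$. Larger values of $\alpha$ describe agents for whom attention is more rarely cheap.

I read his Proposition 5 in the logarithmic form of his equation (7). It then says that, if $\pi_X=1$ or $x$ is important,

$$t^{-1}\log\big(1-F(\hat\pi_Z^t)\big)\to-d\quad\text{almost surely.}\tag{1}$$

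My main object is the mean of the same random variable, $P(e_t=0)=E[1-F(\hat\pi_Z^t)]$. In a large population of independent learners, this is the share who ignore $z$ in period $t$.

## 3. The Time to Attend

### 3.1. Long-Run Attention

The speed of learning depends on which cells can produce data suggesting that $z$ is irrelevant. Table 1 distinguishes three types.

**Table 1.** Types of cells.

| Type | Condition | $\kappa_c$ | $a_c$ |
|---|---|---|---|
| Noisy | $0<\theta_c<1$ | $1/2$ | $\psi(p_c)\sqrt{2\pi p_c(1-p_c)}$ |
| Constant | $\theta_c=p_c\in\{0,1\}$ | $1$ | $\psi(p_c)$ |
| Revealing | $\theta_c=1>p_c$ | $0$ | $\min_{k=0,1,\dots}\int_0^1(v/p_c)^k\psi(v)\,dv$ |
| Revealing | $\theta_c=0<p_c$ | $0$ | $\min_{k=0,1,\dots}\int_0^1\big(\tfrac{1-v}{1-p_c}\big)^k\psi(v)\,dv$ |

Noisy and revealing cells have $0<p_c<1$. The minima exist and are positive because the integrals diverge as $k\to\infty$. Define

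$$\kappa=\sum_c\kappa_c,\qquad \zeta=\alpha\kappa,\qquad \beta=\frac1{1+\zeta},\qquad H=\lambda\Big(\rho\prod_c a_c\Big)^{\alpha}.$$

**Proposition 1.** *Consider any of the three probabilities $P(e_t=0)$, $P(U\ge t)$ and $P(\tau\ge t)$.*

1. *If some cell is not revealing, then as $t\to\infty$ it equals*
$$\exp\{-(C+o(1))\,t^\beta\},$$
*where $C\in(0,\infty)$ is given by (2) below. If all cells are noisy, $\beta=2/(2+\alpha|X||Z|)$.*
2. *If every cell is revealing, it lies between $e^{-Kt}$ and $Ke^{-t/K}$.*

For intuition, suppose that in the first $n$ attended periods the success frequency in each cell stays near $p_c$. This has probability exponentially small in $n$. The agent's odds on $z$ then fall, because the larger model has more parameters and fits no better. They fall only like $n^{-\kappa}$, since the larger model contains the smaller. He therefore waits about $n^{\zeta}$ periods for his next look, and the whole run occupies about $n^{1+\zeta}$ periods. A misleading run of length $t^\beta$ is enough to keep him inattentive until period $t$.

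One implication is that the way a variable is described matters. Take $\alpha=1$, binary $x$ and $z$, and noisy cells, so that $\beta=1/3$. Now split each value of $z$ into five labels that carry no further information. The rate $d$ in (1) is unchanged, but $\beta$ falls to $1/11$.

### 3.2. The Constant

Let $S$ be the set of cells that are not revealing, and suppose it is nonempty. Write $\mathrm{kl}$ for the relative entropy between Bernoulli distributions. For $c\in S$, put

$$w_c=g(c)\,e^{-\mathrm{kl}(p_c\|\theta_c)},\qquad W=\sum_{c\in S}w_c.$$

Assumption 1 gives $0<W<1$. For a distribution $\gamma$ on $S$, a number $\xi\ge1$ and a vector $\nu\in\mathbb R_+^S$, let

$$J(\gamma)=\sum_{c\in S}\gamma_c\log\frac{\gamma_c}{w_c},\qquad \iota(\xi)=\xi-1-\log\xi,\qquad \Phi(\nu)=\prod_{c\in S}\nu_c^{\alpha\kappa_c}.$$

**Definition 2.** A *plan* consists of a length $L>0$ and step functions $\gamma(s)$ and $\xi(s)\ge1$ on $[0,L]$, where each $\gamma(s)$ is a distribution on $S$. With $\nu(s)=\int_0^s\gamma$, its *cost* and *delay* are

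$$\Gamma=\int_0^L\big[J(\gamma(s))+\iota(\xi(s))\big]ds,\qquad D=\int_0^L\xi(s)\,\Phi(\nu(s))\,ds.$$

A plan describes a misleading run. The function $\gamma$ gives the mix of cells that the agent happens to see, and $\xi$ gives his waiting times relative to their means. Stretching a plan by a factor $b$ multiplies $\Gamma$ by $b$ and $D$ by $b^{1+\zeta}$, so it leaves $\Gamma/D^\beta$ unchanged. The constant in Proposition 1 is

$$C=H^\beta\inf_{\text{plans with }D>0}\ \frac{\Gamma}{D^\beta}.\tag{2}$$

The infimum does not involve the prior. Hence $C$ is proportional to $\rho^{\alpha\beta}$ and does not depend on $\pi_X$. In contrast to (1), initial skepticism about $z$ affects the leading term.

**Proposition 2.** *Suppose $S\ne\emptyset$, and let*

$$c^*=(1+\zeta)(1-W)\left(\int_0^1\frac{s^\zeta\,ds}{1-(1-W)s^\zeta}\right)^{1-\beta}.$$

*Then*

$$c^*H^\beta\prod_{c\in S}\Big(\frac{\kappa}{\kappa_c}\Big)^{\alpha\beta\kappa_c}\ \le\ C\ \le\ c^*H^\beta\prod_{c\in S}\Big(\frac{W}{w_c}\Big)^{\alpha\beta\kappa_c}.$$

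The bounds coincide when $w_c$ is proportional to $\kappa_c$, and then give $C$ in closed form.

## 4. Persistent Stereotypes

Suppose that $x$ is unimportant and $\pi_X<1$. In Schwartzstein's example, $y$ is friendliness, $x$ is group membership and $z$ is the situation. Only the situation matters, but groups are met in different situations. When does the agent stop believing that the group matters?

Let $r_z=1/2$ if $0<\theta_0(z)<1$ and $r_z=1$ otherwise, and put $r=(|X|-1)\sum_{z\in Z}r_z$.

**Proposition 3.** *Suppose that $x$ is unimportant, $\pi_X<1$, and $0<\theta_0(z)<1$ for some $z$. Then each of $E[\hat\pi_X^t]$, $P(\hat\pi_X^t>1/2)$ and $P(\sigma\ge t)$ equals*

$$\exp\Big\{-(C+o(1))\Big(\frac{r}{I}\log t\Big)^{\beta}\Big\}.$$

*In particular, $\sigma<\infty$ almost surely, but $E[\sigma^\varepsilon]=\infty$ for every $\varepsilon>0$.*

The intuition is that the naive agent regards his inattentive periods as a situation in which group membership predicted behavior. They contribute about $IU$ to his log odds on $x$, and later observations of other situations never contradict them. Those observations only make the extra parameters look wasteful, which subtracts about $r\log t$. The stereotype therefore lasts until about period $e^{IU/r}$. Proposition 1 supplies the tail of $U$. The resulting probability falls more slowly than any power of $t$, unlike its counterpart in Observation 1.

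For a skeptical agent, long delays are also typical. Take an independent sequence of complete observations. Suppose that $n_c$ of the first $n$ fall in cell $c$, and that $s_c$ of these are successes. Put

$$B_n=\prod_c\frac{\int_0^1v^{s_c}(1-v)^{n_c-s_c}\psi(v)\,dv}{p_c^{s_c}(1-p_c)^{n_c-s_c}},\qquad \Xi=\frac1\lambda\sum_{n\ge0}R_nB_n^{-\alpha},$$

where $0^0=1$ and the $R_n$ are exponential with mean 1, independent of each other and of the observations.

**Proposition 4.** *Almost surely, $0<\Xi<\infty$. As $\pi_Z\to0$ with all else fixed, $\pi_Z^\alpha\tau$ converges in distribution to $\Xi$. If $x$ is unimportant and $\pi_X<1$, then $\pi_Z^\alpha(\tau,\log\sigma)$ converges in distribution to $(\Xi,\,I\Xi/r)$.*

This result allows deterministic outcomes. In Schwartzstein's numerical example (his Table 2), $r=2$ and $I\approx0.051$. With uniformly distributed attention costs, inattention ends after about $\Xi/\pi_Z$ periods, while the *logarithm* of the stereotype's duration is about $0.025\,\Xi/\pi_Z$.

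These results concern the belief that $x$ matters. They do not say that the agent continues to think its effect is large.

## 5. Relationship to Existing Literature and Alternative Approaches

The closest result is Proposition 5 of Schwartzstein (2014), and I know of no later sharpening of it. His Online Appendix A.3 shows that a sufficiently skeptical agent is unlikely to attend before any fixed date. Proposition 4 gives the scale and limit law of the delay. He also argues that misattributions fade only gradually once attention begins, and Propositions 3 and 4 measure how gradually. Related later work, including Gagnon-Bartsch, Rabin, and Schwartzstein (2018) and Fudenberg, Lanzani, and Strack (2024), asks which errors survive in the long run under selective attention or memory.

The polynomial penalty for extra parameters is classical (Schwarz 1978). Johnson and Rossell (2010) stress that Bayes factors accumulate evidence exponentially for a true larger model but only polynomially for a true smaller one. What I add is the effect of this penalty when it also controls the arrival of data.

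In social learning, Hann-Caruthers, Martynov, and Tamuz (2018) and Rosenberg and Vieille (2019) show that almost-sure learning is compatible with an infinite expected time to learn or number of mistakes. The former also obtain a stretched-exponential upper bound on the length of runs for certain signal distributions. Those models have two simple hypotheses, and the tails of the signal distribution govern the speed. Here the hypotheses are nested and the exponent reflects their dimension. Harel et al. (2021) and Frick, Iijima, and Ishii (2024) also evaluate learning by large-deviation rates, which are exponential in their settings.

The proof views the agent as a random walk in a random environment. The idea of weighing the cost of creating a trap against the cost of staying in it comes from that literature; see Dembo, Peres, and Zeitouni (1996). Drawing attended and unattended observations from separate stacks is a standard device in bandit theory.

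I do not treat a sophisticated agent or a deterministic attention cutoff. Naiveté is central to Section 4, since it is what turns old inattentive periods into lasting evidence for $x$.

## 6. Conclusion

Under Assumptions 1–4, a selectively attentive agent eventually attends to the variable he overlooked. With noisy outcomes, the chance that he has not yet done so decays as a stretched exponential, with an exponent set by the number of cells and the availability of cheap attention. A false belief that an associated variable matters can last exponentially longer than the inattention that produced it.

## Appendix A. Proofs

### A.1. Preliminaries

I use the following standard facts. For F1–F4 see Hoeffding (1963) and Dembo and Zeitouni (1998). F5 follows from Donsker's theorem.

- **F1.** The empirical law of $n$ independent draws from a distribution on a finite set differs from it by more than $\delta$ in some coordinate with probability at most $Ke^{-2n\delta^2}$. A mean-zero random walk with steps in $[-1,1]$ leaves $[-h,h]$ within $n$ steps with probability at most $2e^{-h^2/(2n)}$.
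- **F2.** $2(a-b)^2\le\mathrm{kl}(a\|b)\le(a-b)^2/(b(1-b))$ for $0<b<1$.
- **F3.** The number of sequences in $S^l$ with a given attainable empirical law $\gamma$ lies between $(l+1)^{-|S|}e^{l\,\mathrm{Ent}(\gamma)}$ and $e^{l\,\mathrm{Ent}(\gamma)}$, where $\mathrm{Ent}$ is entropy.
- **F4.** For $\xi\ge1$, a sum of $l$ independent unit exponentials is at least $\xi l$ with probability at most $e^{-l\iota(\xi)}$. For fixed $\xi$, this probability is $e^{-l\iota(\xi)-o(l)}$.
- **F5.** For fixed $\eta,M>0$, the probability that a centered Bernoulli walk stays in $[-\eta\sqrt T,\eta\sqrt T]$ for $MT$ steps is bounded away from zero as $T\to\infty$.

*Stacks.* The decision $e_t$ is independent of the period-$t$ observation. We may therefore generate the data from two independent i.i.d. sequences. Attended periods use complete observations $A_1,A_2,\dots$, and unattended periods use observations $V_1,V_2,\dots$ of $(x,y)$. In *state* $(n,u)$ the agent has seen $A_1,\dots,A_n$ and $V_1,\dots,V_u$. *Stage* $n$ consists of the periods that begin in a state $(n,\cdot)$. Let $N_t$ be the number of attended periods among the first $t$. Only data of positive probability are considered.

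*Likelihoods.* For a sample of size $k$ with $s$ successes, put

$$\ell(v)=v^s(1-v)^{k-s},\qquad \ell^*=\max_v\ell(v),\qquad m=\int_0^1\ell\psi,\qquad \omega=m/\ell^*.$$

Then $\ell(v)=\ell^*e^{-k\,\mathrm{kl}(s/k\|v)}$, and all four quantities equal 1 for an empty sample.

A subscript $c$ refers to the attended observations in cell $c$, which number $n_c$ and include $s_c$ successes. The arguments $(x,\varnothing)$, $(\varnothing)$, $(z)$ and $(x)$ refer to all observations recorded with those labels. Up to a common factor, the four models have likelihoods

$$m_{XZ}=\prod_cm_c\prod_xm(x,\varnothing),\qquad m_X=\prod_xm(x),\qquad m_Z=m(\varnothing)\prod_{z\in Z}m(z),$$

and $m_0$, the value of $m$ for the whole sample. The posterior odds on $z$ and on $x$ are

$$Q(n,u)=\rho\,\frac{\pi_Xm_{XZ}+(1-\pi_X)m_Z}{\pi_Xm_X+(1-\pi_X)m_0},\qquad Q_X(n,u)=\frac{\pi_X}{1-\pi_X}\cdot\frac{\pi_Zm_{XZ}+(1-\pi_Z)m_X}{\pi_Zm_Z+(1-\pi_Z)m_0}.$$

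Note that $Q(0,u)=\rho$ and that $Q/\rho$ does not depend on $\pi_Z$. For a noisy cell, direct calculation gives

$$\frac{\ell_c(\theta_c)}{\ell_c(p_c)}=\exp\Big\{-n_c\,\mathrm{kl}(p_c\|\theta_c)+(s_c-p_cn_c)\log\frac{\theta_c(1-p_c)}{p_c(1-\theta_c)}\Big\}.\tag{A1}$$

*Clocks.* Define the hazard $\chi=-\log\big(1-F(Q/(1+Q))\big)$. It is a positive nondecreasing function of $Q$. By Assumption 4,

$$\chi\sim\lambda Q^\alpha\ \text{ as }Q\to0,\qquad |\chi-\log(1+Q)|\le K.\tag{A2}$$

Let $R_0,R_1,\dots$ be independent unit exponentials, independent of the stacks. In stage $n$, let the agent be inattentive as long as the sum of that stage's hazards, including the current period's, is at most $R_n$. By memorylessness, this reproduces the law of the process. It has two consequences.

- **(C1)** The hazards of the inattentive periods of stage $n$ sum to at most $R_n$.
- **(C2)** If all hazards in stage $n$ are at most $\bar\chi$, the stage has at least $R_n/\bar\chi-1$ inattentive periods.

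### A.2. Proof of Observation 1

The standard Bayesian's period-$t$ odds are $Q(t-1,0)$ and $Q_X(t-1,0)$. The first claim follows from Lemma B2(c). For the second, apply Lemma B4 with $\varepsilon=r/4$. For large $t$, on the event $\{n^\circ\le t-1,\ u^\circ\le\varepsilon\log t\}$ we have $Q_X(n,0)<1$ for all $n\ge t-1$. This event fails with probability at most $Kt^{-1/K}$. ∎

### A.3. Proof of Proposition 1

Steps 1–7 assume $S\ne\emptyset$. Put $T=t^\beta$, so that $t=T^{1+\zeta}$. Proposition 2, whose proof is independent of this one, shows that $0<C<\infty$. Steps 1–4 give the upper bound and Steps 5–7 the lower bound.

**Step 1: many attended periods.** By (A2), the conditional probability of inattention is at most $K/Q$. Lemma B2(c) and a union bound over $n>n_0$ give

$$P(e_{t+1}=0,\ N_t>n_0)\le K(t+1)^Ke^{-n_0/K}.\tag{A3}$$

Fix $M$ so large that, with $n_0=MT$, this is at most $e^{-(C+1)T}$ for large $t$. It remains to bound $P(N_t\le MT)$.

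**Step 2: lower bounds on hazards.** Put $u_0=t^{(1+\beta)/2}$ and $\delta_t=1/\log t$. Let $G$ be the event that

- the empirical law of $V_1,\dots,V_u$ is within $\delta_t$ of the truth for all $u\ge u_0$, and
- $\sum_{n\le MT}R_n\le M'T$.

Since $u_0\delta_t^2/T\to\infty$, F1 and F4 give $P(G^c)\le e^{-(C+1)T}$ for a large fixed $M'$ and all large $t$.

The estimates in this step hold on $G$, uniformly over $n\le MT$ and $u\ge u_0$. Lemma B3 applies, and its frequencies satisfy $|\bar q_x-p_x|\le K\delta_t$. I claim that

$$\frac{\ell_c(\bar q_x)}{m_c}\le\begin{cases}a_c^{-1}T^{\kappa_c}\big[(n_c/T)^{\kappa_c}+o(1)\big],&c\in S,\\[2pt] a_c^{-1}+o(1),&c\notin S.\end{cases}\tag{A4}$$

For $c\in S$, it suffices to check this along subsequences on which $n_c$ is bounded, or on which $n_c\to\infty$ and $s_c/n_c$ converges. There are three cases.

- If $n_c$ is bounded, so is the left side, by Lemma B1(a).
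- If $n_c\to\infty$ and $s_c/n_c\to p_c$, the left side is at most $1/\omega_c\sim n_c^{\kappa_c}/a_c$, by Lemma B1(b) and (c).
- If $n_c\to\infty$ and $s_c/n_c$ has another limit, the left side tends to zero, by Lemma B1(a) and F2.

For a revealing cell with $\theta_c=1$, the left side is at most $\sup_k\bar q_x^k/\int v^k\psi$. The $k$th term is at most $K(k+1)\bar q_x^k$. Near $p_c$ the supremum is thus a maximum of finitely many continuous functions, and it tends to $1/a_c$. The case $\theta_c=0$ is symmetric. This proves (A4).

By (A2), for each $\varepsilon>0$ there is a $K_\varepsilon$ such that $1/\chi\le(1+\varepsilon)/(\lambda Q^\alpha)+K_\varepsilon$. Together with Lemma B3 and (A4), this gives

$$1/\chi(n,u)\le H^{-1}T^{\zeta}\big[\Phi\big((n_c/T)_{c\in S}\big)+o(1)\big].\tag{A5}$$

Call $n$ *misleading* if the sample $A_1,\dots,A_n$ has $|s_c-p_cn_c|\le\sqrt{\delta_t}\,T$ in every cell. If $n$ is not misleading, some cell has $|s_c-\bar q_xn_c|\ge\sqrt{\delta_t}\,T/2$. Lemma B1(a) and F2 then give

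$$\prod_c\frac{\ell_c(\bar q_x)}{m_c}\le T^Ke^{-\delta_tT/(2M)}\to0.$$

Hence, for large $t$, $\chi(n,u)\ge1$ whenever $n$ is not misleading.

**Step 3: a long delay requires a misleading run.** Suppose that $G$ occurs and $N_t\le MT$. Then at least $t-MT-u_0-1=(1-o(1))t$ inattentive periods begin in states with $n\le MT$ and $u\ge u_0$. By (C1), the stages that are not misleading account for at most $M'T=o(t)$ of them.

Fix $c_0\in S$. Label each $A_j$ by its cell if that cell is in $S$, and by $c_0$ otherwise. Let $Y_j\in\mathbb N^S$ count the first $j$ labels. Apply (C1) and (A5) up to the last misleading stage $n\le MT$. Since $\Phi$ is nondecreasing and $\Phi(0)=0$, we find a misleading $n\le MT$ with

$$\frac1T\sum_{j=1}^nR_j\,\Phi(Y_j/T)\ge H-o(1),\qquad \sum_{j=1}^nR_j\le M'T.\tag{A6}$$

**Step 4: the probability of such a run.** Uniformly over $n\le MT$ and $(c_1,\dots,c_n)\in S^n$,

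$$P(n\text{ is misleading and the labels are }c_1,\dots,c_n)\le e^{o(T)}\prod_{j=1}^nw_{c_j}.\tag{A7}$$

To see this, note that a revealing cell has $|s_c-p_cn_c|=|\theta_c-p_c|n_c$. A misleading sample thus has $o(T)$ observations in revealing cells, so only $e^{o(T)}$ cell sequences are compatible with the labels. By (A1), each occurs together with a misleading sample with probability at most $e^{o(T)}\prod_{c\in S}w_c^{n_c}$. The $o(T)$ missing factors $w_{c_0}$ are absorbed in $e^{o(T)}$.

Fix $\Delta>0$. Split $1,\dots,n$ into consecutive blocks of length $\lfloor\Delta T\rfloor$, the last possibly shorter. For block $i$, let $l_i$ be its length, $\gamma_i$ the empirical law of its labels, and $k_i$ the integer part of the sum of its $R_j$. Call $n$ together with these quantities a *record*. The number of blocks is bounded, so only polynomially many records (in $T$) are compatible with (A6).

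Associate with a record the plan whose $i$th piece has length $l_i/T$ and values $\gamma_i$ and $\xi_i=\max(1,k_i/l_i)$. Let $\Gamma$ and $D$ be its cost and delay. By (A7), F3, F4 and the independence of the clocks from the stacks, the record occurs with $n$ misleading with probability at most $e^{-T\Gamma+o(T)}$.

Let $\Phi_i$ be the value of $\Phi(\nu)$ at the start of piece $i$. Let $\mathrm{osc}(\Delta)$ be the modulus of continuity of $\Phi$ on $\{\nu\ge0:\sum_c\nu_c\le M\}$ in the $\ell^1$ norm. Under (A6),

$$H-o(1)\le\sum_i\frac{k_i+1}{T}\Phi_i+M'\mathrm{osc}(\Delta)\le D+o(1)+M'\mathrm{osc}(\Delta).$$

By (2), $\Gamma\ge C(D/H)^\beta$. Summing over records and then letting $\Delta\to0$ gives $P(N_t\le MT)\le e^{-(C-o(1))T}$.

With Step 1, this is the upper bound for $P(e_t=0)$. The other two upper bounds follow from

$$P(U\ge t)\le P(\tau\ge t)\le\sum_{k\ge t}P(e_k=0).\tag{A8}$$

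**Step 5: an event that follows a plan.** Fix $\varepsilon>0$. By (2) and stretching, there is a plan with $\Gamma<C+\varepsilon$ and $D>H$. Let its pieces have lengths $L_i$ and values $(\gamma_i,\xi_i)$, and define $\Phi_i$ as above. After subdividing the pieces, we may assume that

$$\sum_iL_i\xi_i\Phi_i>H.\tag{A9}$$

Let $k=\lfloor T^{1/4}\rfloor$. Impose the following conditions, where $\eta_T\to0$ is chosen below.

(i) The stack $A$ begins with a fixed list, of length $n_1=O(T^{1/4})$. For each $c\in S$, the list has $k$ observations with $\lfloor kp_c\rfloor$ successes. For each revealing cell, it has a fixed number of observations that attains the minimum in Table 1.

(ii) The stack continues with one block for each piece of the plan. Block $i$ consists of $\lceil L_i\gamma_{ic}T\rceil$ observations from each $c\in S$, in any order. Let $l_i$ be its length, and let $n_2=O(T)$ be the index at which the last block ends.

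(iii) For each noisy cell, the running sum of $y-p_c$ over its observations in these blocks stays within $\eta_T\sqrt T$ of zero.

(iv) For all $u\ge\sqrt T$, the empirical law of $V_1,\dots,V_u$ is within $\sqrt{(\log u)/u}$ of the truth.

(v) $R_0\ge T^{2/3}$, $R_{n_1}\ge T/\log T$, and the $R_n$ with $n$ in block $i$ sum to at least $\xi_il_i$ for every $i$.

Condition (i) has probability $e^{-O(T^{1/4})}$. By F3, condition (ii) has probability

$$\exp\Big\{-T\sum_iL_i\sum_c\gamma_{ic}\log\frac{\gamma_{ic}}{g(c)}-o(T)\Big\}.$$

By F5, we can let $\eta_T\to0$ so slowly that, given the cell sequence, (iii) would have probability at least $1/T$ if the success probabilities were $p_c$. By (A1), its true conditional probability is then at least

$$\exp\Big\{-T\sum_iL_i\sum_c\gamma_{ic}\,\mathrm{kl}(p_c\|\theta_c)-o(T)\Big\}.$$

Condition (iv) has probability tending to 1, by F1. Condition (v) has probability $\exp\{-T\sum_iL_i\iota(\xi_i)-o(T)\}$, by F4. Multiplying, all five hold with probability at least $e^{-T\Gamma-o(T)}$.

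**Step 6: on this event the agent is inattentive at least $t$ times.** The upper bound of Lemma B3 can be written as

$$Q\le(1+o(1))\,\rho\prod_c\omega_c\,e^{n_c\mathrm{kl}(s_c/n_c\|q_x)}.\tag{A10}$$

The exponent is zero for constant cells. For $n_1\le n\le n_2$ and $u\ge\sqrt T$, the factor belonging to a revealing cell tends to $a_c$.

In stage 0 the hazard is constant. By (C2) and (v), the agent leaves it with $u\ge\sqrt T$.

In stage $n_1$ we therefore have $n/u\to0$. By (i), (iv) and F2, the exponents of the noisy cells tend to zero. Lemma B1 gives $Q\le KT^{-\kappa/4}$, so $\chi\le KT^{-\zeta/4}$. By (C2) and (v), the agent leaves this stage with $u\ge T\log^2T$.

From then until stage $n_2$ ends, $n/u\to0$ and $|q_x-p_x|=o(T^{-1/2})$. Consider a stage in a block $i$ with $\Phi_i>0$. For each $c\in S$ we have $n_c\ge\nu_cT$, where $\nu$ is the strictly positive starting point of piece $i$. By (iii) and F2, the exponents of the noisy cells again tend to zero. Lemma B1, (A10) and (A2) give

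$$\chi\le(1+o(1))\,HT^{-\zeta}/\Phi_i.$$

By (C2), (v) and (A9), the number of inattentive periods in stages $0,\dots,n_2$ is at least

$$(1-o(1))\,\frac{T^{1+\zeta}}{H}\sum_iL_i\xi_i\Phi_i-n_2\ \ge\ t$$

for large $t$. The same conclusion is immediate if one of these stages never ends. Hence $\tau\ge U\ge t$ and $N_t\le n_2$. Since $\varepsilon$ is arbitrary, this proves the lower bounds for $U$ and $\tau$.

**Step 7: inattention in a given period.** Let $G'$ be the event that (i)–(iv) hold and $N_t\le n_2$. By Steps 5 and 6, $P(G')\ge e^{-T\Gamma-o(T)}$.

On $G'$, the state in period $t+1$ has $n\le n_2$ and $u\ge t-n_2$. Therefore $|s_c-q_xn_c|=o(\sqrt T)$ in every cell. By F2 and the inequality $|s_c-q_xn_c|\le n_c$, each exponent in (A10) is at most $K|s_c-q_xn_c|$. Thus $Q\le e^{\sqrt T}$ for large $t$.

The event $G'$ is determined by the stacks and $e_1,\dots,e_t$. Given these, $e_{t+1}=0$ has probability $e^{-\chi}\ge1/(K(1+Q))$. So $P(e_{t+1}=0)\ge e^{-T\Gamma-o(T)}$, which completes part 1.

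**Step 8: every cell is revealing.** The agent ignores $z$ in all of the first $t$ periods with probability $(1-F(\pi_Z))^t$. This gives the lower bounds.

Along any sequence covered by Lemma B3, the argument for revealing cells in (A4) gives $\liminf Q\ge\rho\prod_ca_c>0$. So there is a $\delta\in(0,1)$ such that $\chi(n,u)\ge\delta$ whenever $u\ge1/\delta$, $n\le\delta u$, and the empirical law of $V_1,\dots,V_u$ is within $\delta$ of the truth. By F1, the last condition holds for all $u\ge t/2$ with probability at least $1-Ke^{-t/K}$.

Suppose it does, and that $N_t\le\delta t/8$. For large $t$, at least $t/4$ inattentive periods then begin with $n\le\delta t/8$ and $u\ge t/2$. By (C1), $\sum_{n\le\delta t/8}R_n\ge\delta t/4$, which has exponentially small probability by F4. Now apply (A3) with $n_0=\delta t/8$, and then (A8). Neither used $S\neq\emptyset$. ∎

### A.4. Proof of Proposition 2

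By stretching, take $L=1$. Nonnegativity of relative entropy gives $J(\gamma)\ge-\log W$, with equality at $\gamma=w/W$. Since $\sum_c\nu_c(s)=s$, the weighted arithmetic–geometric mean inequality gives

$$\Phi(\nu(s))\le s^\zeta\prod_{c\in S}(\kappa_c/\kappa)^{\alpha\kappa_c}.$$

The choice $\gamma\equiv w/W$ gives $\Phi(\nu(s))=s^\zeta\prod_{c\in S}(w_c/W)^{\alpha\kappa_c}$. Both bounds therefore follow once we show that

$$\inf_{\xi\ge1}\ \frac{-\log W+\int_0^1\iota(\xi(s))\,ds}{\big(\int_0^1\xi(s)s^\zeta ds\big)^\beta}=c^*.$$

For $0\le\mu<1$, let $\xi_\mu(s)=1/(1-\mu s^\zeta)$ and $D(\mu)=\int_0^1\xi_\mu(s)s^\zeta ds$. The function $D(\mu)$ increases continuously from $1/(1+\zeta)$ to infinity. So every admissible $\xi$ has $\int\xi s^\zeta=D(\mu)$ for some $\mu$. Because $\xi_\mu$ minimizes $\iota(\xi)-\mu s^\zeta\xi$ pointwise, $\int\iota(\xi)\ge\int\iota(\xi_\mu)$. Each $\xi_\mu$ is also a uniform limit of step functions. It is thus enough to minimize over $\mu$.

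Integration by parts shows that the numerator at $\xi_\mu$ is

$$\Gamma(\mu)=\log\frac{1-\mu}{W}+(1+\zeta)\mu D(\mu).$$

Since $\iota'(\xi_\mu)=\mu s^\zeta$, we have $\Gamma'=\mu D'$. Hence

$$\frac{d}{d\mu}\log\frac{\Gamma}{D^\beta}=\frac{\beta D'}{\Gamma D}\,\log\frac{W}{1-\mu}.$$

The minimum is at $\mu=1-W$, where the ratio equals $(1+\zeta)\mu D(\mu)^{1-\beta}=c^*$. ∎

### A.5. Proof of Proposition 3

Some cell is noisy, so part 1 of Proposition 1 applies and $\beta<1$. Fix $\delta\in(0,1)$ and put $u^\pm=(1\pm\delta)(r/I)\log t$. Apply Lemma B4 with $\varepsilon$ small relative to $\delta$. Outside an event of probability at most $Kt^{-1/K}$,

$$n^\circ\le t/2,\qquad u^\circ\le\varepsilon\log t,\qquad \tau<t/3.$$

Suppose these inequalities hold and $t$ is large. In every period from $t$ on, the state has $u=U$ and $n\ge t/2$.

If $U\le u^-$, then in all these periods

$$\log Q_X\le(I+\varepsilon)u^--(r-\varepsilon)\log(t/2)+\varepsilon\log t+K\le-\tfrac12\delta r\log t.$$

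If $U\ge u^+$, then in period $t$, where $n\le t$,

$$\log Q_X\ge(I-\varepsilon)u^+-(r+2\varepsilon)\log t-K\ge\tfrac12\delta r\log t.$$

So each of the three quantities lies between $\frac12P(U\ge u^+)-Kt^{-1/K}$ and $P(U>u^-)+Kt^{-1/K}$. By Proposition 1, these two probabilities are $\exp\{-(C+o(1))(u^\pm)^\beta\}$. As $\beta<1$, they dominate $t^{-1/K}$. Letting $\delta\to0$ proves the formula.

The formula gives $P(\sigma\ge t)\to0$, and $t^\varepsilon P(\sigma\ge t)\to\infty$ for every $\varepsilon>0$. The remaining claims follow. ∎

### A.6. Proof of Proposition 4

Use the same stacks and clocks for every $\pi_Z$, and define $\Xi$ from $A$ and $R$. I prove almost-sure convergence. Let $K^*$ denote a finite random constant that does not depend on $\pi_Z$. Let $U_n$ be the number of inattentive periods in stage $n$.

By the strong law, the empirical laws of both stacks converge. So does the pooled empirical law of $(x,y)$ as $n+u\to\infty$. Lemma B2(a) then gives $m_{XZ}/m_X\ge e^{nd/2}/K^*$, and Lemma B2(b) gives $m_0/m_X\le K^*$. Hence

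$$Q(n,u)\ge\rho\,e^{nd/2}/K^*\quad\text{for all }n,u.\tag{A11}$$

For fixed $n$, Lemma B3 gives $Q(n,u)/\rho\to B_n$ as $u\to\infty$. Thus $B_n\ge e^{nd/2}/K^*$. Since $R_n=o(n)$ almost surely, $0<\Xi<\infty$.

The hazard in stage 0 is asymptotic to $\lambda\rho^\alpha$, so $U_0\to\infty$ as $\pi_Z\to0$. Throughout any fixed later stage $n$ we have $u\ge U_0$, so the hazard is $(1+o(1))\lambda(\rho B_n)^\alpha$. By (C1) and (C2),

$$\rho^\alpha U_n\to R_nB_n^{-\alpha}/\lambda\quad\text{for each }n\ge0.$$

It remains to control late stages. By (A2) and (A11), $\chi(n,u)\ge nd/2-\log(1/\rho)-K^*$, while $R_n\le nd/4+K^*$. So $U_n=0$ for all $n$ beyond some $\bar n=O(\log(1/\rho))$. For $n\le\bar n$, (C1), (A2) and (A11) give

$$\rho^\alpha U_n\le K^*R_n\big(\rho^\alpha+e^{-\alpha nd/2}\big).$$

The first terms on the right sum to $o(1)$ over $n\le\bar n$, and the second terms are summable. Therefore $\rho^\alpha U\to\Xi$. Since $U\le\tau\le U+\bar n$ and $\rho\sim\pi_Z$, we get $\pi_Z^\alpha\tau\to\Xi$.

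Now let $x$ be unimportant and $\pi_X<1$. Fix $\delta\in(0,1)$ and apply Lemma B4 with $\varepsilon$ small relative to $\delta$. Note that $u^\circ+\log(1/\pi_Z)=o(U)$. Put $n^\pm=\lceil e^{(1\pm\delta)IU/r}\rceil$. For small $\pi_Z$, $n^-$ exceeds both $n^\circ$ and $\tau$, so the agent visits every state $(n,U)$ with $n\ge n^-$. The lemma gives $Q_X(n^-,U)>1$, and $Q_X(n,U)<1$ for all $n\ge n^+$. Hence $n^-\le\sigma\le n^++U$. Letting $\delta\to0$ gives $(\log\sigma)/U\to I/r$. ∎

## Appendix B. Technical Results

The first lemma is the usual approximation of a marginal likelihood, with the boundary cases included.

**Lemma B1.** *Consider a sample of size $k$ with $s$ successes.*

*(a) $1/(K(k+1))\le\omega\le1$.*

*(b) If $k\to\infty$ and $s/k\to p\in(0,1)$, then $\sqrt k\,\omega\to\psi(p)\sqrt{2\pi p(1-p)}$.*

*(c) If $k\to\infty$ and $s/k=p\in\{0,1\}$, then $k\,\omega\to\psi(p)$.*

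*Proof.* Clearly $m\le\ell^*$. If $b$ has the Beta$(s+1,k-s+1)$ distribution, then

$$\omega=\frac{E[\psi(b)]}{(k+1)\binom ks\ell^*}.$$

The quantity $\binom ks\ell^*$ is a binomial probability and so is at most 1, which gives (a). In (b), it is asymptotic to $(2\pi kp(1-p))^{-1/2}$ by Stirling's formula. In (c), it equals 1. In both cases $b\to p$ in probability, so $E[\psi(b)]\to\psi(p)$. ∎

Let $\hat I^A$, $\hat I^V$ and $\hat I$ denote mutual informations under the empirical laws of the attended, unattended and pooled data. Each is a continuous function of that law.

**Lemma B2.** *In every state $(n,u)$:*

*(a) $\dfrac{m_{XZ}}{m_X}\ge\dfrac{e^{n\hat I^A(y;z|x)}}{K(n+1)^K}$ and $\dfrac{m_Z}{m_0}\ge\dfrac{e^{n\hat I^A(y;z)}}{K(n+1)^K}$.*

*(b) $\dfrac{m_{XZ}}{m_Z}\ge\dfrac{e^{u\hat I^V(y;x)}}{K(n+u+1)^K}$ and $\dfrac{m_X}{m_0}\ge\dfrac{e^{(n+u)\hat I(y;x)}}{K(n+u+1)^K}$.*

*(c) For each $n$, with probability at least $1-Ke^{-n/K}$, $\ Q(n,u)\ge\dfrac{\rho\,e^{nd/2}}{K(n+u+1)^K}$ for all $u$.*

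*Proof.* Split a sample of size $k$ by the value of some variable. The product of the parts' $\ell^*$ equals the whole sample's $\ell^*$ times $e^{k\hat\imath}$, where $\hat\imath\ge0$ is the empirical mutual information between $y$ and that variable. This identity and Lemma B1(a) give (b).

For (a), bound the attended part of the integrand by its maximum. This shows that $m(x)/m(x,\varnothing)$ is at most the $\ell^*$ of the attended observations with that $x$. Likewise, $m_0/m(\varnothing)$ is at most the $\ell^*$ of all attended observations. Now apply the identity and Lemma B1(a) to the attended data.

For (c), use $Q\ge\rho\pi_Xm_{XZ}/\max(m_X,m_0)$ together with (a) and (b). By F1, $\hat I^A(y;z|x)\ge d/2$ with the stated probability. ∎

**Lemma B3.** *Consider any sequence of data sets in which $u\to\infty$, $n/u\to0$, and the empirical law of the unattended data tends to the true law of $(x,y)$. Let $q_x$ and $\bar q_x$ be the success frequencies at $x$ in the unattended and pooled data. Then*

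$$(1-o(1))\prod_{c=(x,z)}\frac{m_c}{\ell_c(\bar q_x)}\ \le\ \frac Q\rho\ \le\ (1+o(1))\prod_{c=(x,z)}\frac{m_c}{\ell_c(q_x)}.$$

Because the sequence is arbitrary, the conclusion is uniform over any family of data sets on which the hypotheses hold uniformly.

*Proof.* Since $I>0$, Lemma B2(b) gives $m_Z/m_{XZ}\to0$ and $m_0/m_X\to0$. Hence

$$\frac Q\rho\sim\frac{m_{XZ}}{m_X}=\prod_cm_c\ \prod_x\frac{\omega(x,\varnothing)}{\omega(x)}\cdot\frac{\ell^*(x,\varnothing)}{\ell^*(x)}.$$

The samples $(x,\varnothing)$ and $(x)$ have asymptotically equal sizes. Their success frequencies tend to $p_x$, and equal $p_x$ if it is 0 or 1. So $\omega(x,\varnothing)/\omega(x)\to1$ by Lemma B1. Finally, evaluating the pooled likelihood at $q_x$ and at its maximizer $\bar q_x$ gives

$$\ell^*(x,\varnothing)\prod_z\ell_{(x,z)}(q_x)\le\ell^*(x)\le\ell^*(x,\varnothing)\prod_z\ell_{(x,z)}(\bar q_x).\qquad∎$$

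**Lemma B4.** *Suppose that $x$ is unimportant and $\pi_X<1$, and fix $\varepsilon>0$. There are random variables $n^\circ$ and $u^\circ$, determined by the stacks and not depending on $\pi_Z$, with $P(n^\circ>k)\le Kk^{-1/K}$ and $P(u^\circ>k)\le Ke^{-k/K}$, such that for all $n\ge n^\circ$ and $u\ge0$,*

$$\big|\log Q_X(n,u)-(Iu-r\log n)\big|\le\varepsilon(u+\log n)+u^\circ+\log(1/\pi_Z).$$

*Proof.* We have $m_{XZ}/m_Z=G_A(n)G_V(u)$, where

$$G_A(n)=\frac{\prod_cm_c}{\prod_{z\in Z}m(z)},\qquad G_V(u)=\frac{\prod_xm(x,\varnothing)}{m(\varnothing)}.$$

*Unattended data.* By Lemma B1(a) and the splitting identity, $|\log G_V(u)-u\hat I^V(y;x)|\le K\log(u+1)$. So $|\log G_V(u)-Iu|$ is always at most $Ku$. By F1, it exceeds $\varepsilon u$ with probability at most $Ke^{-u/K}$. Put

$$u^\circ=\sup_{u\ge0}\big(|\log G_V(u)-Iu|-\varepsilon u\big).$$

A union bound over $u>k/K$ gives the stated tail for $u^\circ$.

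*Attended data.* Fix a small $\delta>0$. Let $n^\circ$ be the least integer, no smaller than a large constant, such that for all $n\ge n^\circ$:

- the empirical law of $A_1,\dots,A_n$ is within $\delta$ of the truth, and
- $|s_c-\theta_cn_c|\le\delta\sqrt{n\log n}$ in every cell.

As a function of $n$, $s_c-\theta_cn_c$ is a mean-zero walk. By F1, the second requirement fails for some $n\in[2^i,2^{i+1}]$ with probability at most $K2^{-i\delta^2/4}$. The first fails at $n$ with probability at most $Ke^{-2n\delta^2}$. Summing gives the stated tail for $n^\circ$.

For $n\ge n^\circ$, Lemma B1 shows that $\omega_{(x,z)}$ and $\omega(z)$ are within constant factors of $n^{-r_z}$. Hence

$$\log G_A(n)=-r\log n+n\hat I^A(y;x|z)+O(1).$$

Since $\theta_c$ depends only on $z$, we have $\prod_z\ell^*(z)\ge\prod_c\ell_c(\theta_c)$. By F2,

$$0\le n\hat I^A(y;x|z)\le\sum_cn_c\,\mathrm{kl}(s_c/n_c\|\theta_c)\le K\delta^2\log n,$$

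where cells with $\theta_c\in\{0,1\}$ contribute zero and $K$ does not depend on small $\delta$. Choose $\delta$ so that $K\delta^2\le\varepsilon/2$.

*The other two models.* The true mutual information between $y$ and $z$ is positive, both given $x$ and unconditionally. For small $\delta$ and $n\ge n^\circ$, Lemma B2(a) therefore gives $m_X\le m_{XZ}$ and $m_0\le m_Z$ for every $u$. So $Q_X$ equals $\frac{\pi_X}{1-\pi_X}G_AG_V$ times a factor in $[\pi_Z,1/\pi_Z]$. The remaining constants are at most $(\varepsilon/2)\log n$ once the lower limit on $n^\circ$ is large enough. ∎

## References

Dembo, Amir, Yuval Peres, and Ofer Zeitouni (1996). "Tail Estimates for One-Dimensional Random Walk in Random Environment." *Communications in Mathematical Physics*, 181, 667–683.

Dembo, Amir and Ofer Zeitouni (1998). *Large Deviations Techniques and Applications*, 2nd ed. Springer.

Frick, Mira, Ryota Iijima, and Yuhta Ishii (2024). "Welfare Comparisons for Biased Learning." *American Economic Review*, 114, 1612–1649.

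Fudenberg, Drew, Giacomo Lanzani, and Philipp Strack (2024). "Selective-Memory Equilibrium." *Journal of Political Economy*, 132.

Gagnon-Bartsch, Tristan, Matthew Rabin, and Joshua Schwartzstein (2018). "Channeled Attention and Stable Errors." Harvard Business School Working Paper 18-108.

Hann-Caruthers, Wade, Vadim V. Martynov, and Omer Tamuz (2018). "The Speed of Sequential Asymptotic Learning." *Journal of Economic Theory*, 173, 383–409.

Harel, Matan, Elchanan Mossel, Philipp Strack, and Omer Tamuz (2021). "Rational Groupthink." *Quarterly Journal of Economics*, 136, 621–668.

Hoeffding, Wassily (1963). "Probability Inequalities for Sums of Bounded Random Variables." *Journal of the American Statistical Association*, 58, 13–30.

Johnson, Valen E. and David Rossell (2010). "On the Use of Non-Local Prior Densities in Bayesian Hypothesis Tests." *Journal of the Royal Statistical Society, Series B*, 72, 143–170.

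Rosenberg, Dinah and Nicolas Vieille (2019). "On the Efficiency of Social Learning." *Econometrica*, 87, 2141–2168.

Schwartzstein, Joshua (2014). "Selective Attention and Learning." *Journal of the European Economic Association*, 12, 1423–1452.

Schwarz, Gideon (1978). "Estimating the Dimension of a Model." *Annals of Statistics*, 6, 461–464.
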